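\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\rS}{\mathrm{S}(\mathbf{m})}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\an}[1]{\langle#1\rangle}
\newcommand{\trans}{^\top}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{On the convergence of the alternating singular value decomposition of tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Friedland, Mehrmann, Pajarola and Suter proved that the accumulation points of their modified alternating singular value decomposition (MASVD) are $2$-semi-maximal. Iterations of this kind are now known to converge for almost all tensors. We show that they do not converge for all tensors. For an explicit $4\times4\times4$ tensor, almost every starting point and every order of the steps, consecutive iterates are orthogonal. We then give a safeguarded method which converges, for every tensor of every order, to a single $2$-semi-maximal point with negative semidefinite Hessian. For MASVD itself we prove a sharp bound on the index of the accumulation points. We also determine exactly the formats of $3$-mode tensors in which its infinite runs generically converge to local maxima: they are $2\times n\times l$ and $3\times3\times3$.
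\end{abstract}

\section{Introduction}\label{intro}

This paper concerns alternating methods for the best rank one approximation of a real tensor $\cT\in\R^{m_1\times\ldots\times m_d}$, where $d\ge3$ and $2\le m_1\le\ldots\le m_d$.

Our notation follows \cite{FMPS}. The standard inner product of tensors is $\an{\cdot,\cdot}$, the associated norm is $\|\cdot\|$, and $\times$ denotes contraction. Let $\rS$ be the product of the unit spheres of $\R^{m_1},\ldots,\R^{m_d}$. For $X=(\x_1,\ldots,\x_d)\in\rS$ put
\[
\otimes X:=\x_1\otimes\ldots\otimes\x_d,\qquad f(X):=\an{\cT,\otimes X}.
\]
The best rank one approximations of $\cT$ correspond to the points where $f$ attains its maximum $\sigma_1(\cT)$. We identify points that differ by an even number of sign changes, and we measure convergence in the metric $\dist(X,Y):=\|{\otimes X}-{\otimes Y}\|$. Starting points are always assumed to satisfy $f(X_0)>0$.

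An \emph{ALS step} maximizes $f$ over one factor. An \emph{SVD step} maximizes $f$ over two factors $\x_i,\x_j$, by replacing them with leading singular vectors of the matrix
\[
A_{ij}(X):=\cT\times(\otimes_{r\ne i,j}\x_r).
\]
A point is \emph{$1$-semi-maximal} if no ALS step increases $f$, and \emph{$2$-semi-maximal} if no SVD step does. The alternating least squares method (ALS) and the alternating singular value decomposition (ASVD) take their steps in cyclic order. The modified methods MALS and MASVD of \cite{FMPS} choose a step with the largest increase. We allow ties to be broken arbitrarily. A run of MASVD \emph{stops} when it reaches a $2$-semi-maximal point, and otherwise it is called \emph{infinite}.

The main theorem of Friedland, Mehrmann, Pajarola and Suter \cite[Theorem 5]{FMPS} states that for $d=3$ the accumulation points of MALS are $1$-semi-maximal and those of MASVD are $2$-semi-maximal. It does not say whether the iterates converge, or whether the accumulation points are local maxima.

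For ALS steps the question of convergence is settled. Wang and Chu \cite{WC} treated ALS for generic tensors. Convergence for every tensor was proved by Li, Uschmajew and Zhang \cite{LUZ} for the greedy order and by Uschmajew \cite{U} for the cyclic order, and Hu and Li \cite{HL} obtained rates. For SVD steps, Guan, Chu and Chu \cite{GCC} proved convergence for almost all tensors; see also \cite{YHDS}. The difficulty lies in multiple leading singular values. They are excluded by hypothesis in the question raised at the end of \cite[Section 4]{FMPS}, and a similar hypothesis appears in the theory of the higher-order orthogonal iteration \cite{Xu}. Proximal terms can remove such hypotheses, as in \cite{Y}, but they guarantee only a critical point. As for local maximality, cyclic and randomized coordinate gradient methods almost surely avoid strict saddle points \cite{Lee,CLL}. These results do not cover a greedy choice of the block.

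We first prove that the analogue of \cite{LUZ,U} for SVD steps is false, whatever rule selects the steps (Theorem~\ref{diverge}). We then add an acceptance test and two further candidate steps to MASVD. The resulting method converges for every tensor, with no assumption on singular values. Its limit satisfies the second order condition for a local maximum, which is stronger than $2$-semi-maximality (Theorem~\ref{main}). For almost every tensor the limit is a strict local maximum, and all but finitely many steps are MASVD steps.

Finally we strengthen the conclusion of \cite[Theorem 5]{FMPS} for MASVD itself. Let $d=3$. At a $2$-semi-maximal point the Hessian of $f$ has at most $m_1-1$ positive eigenvalues. We show that at an accumulation point of an infinite run it has at most $m_1-2$, and that this bound is attained in every format (Theorem~\ref{index}). This leads to the complete list of formats in which infinite runs generically converge to local maxima (Theorem~\ref{formats}).

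Section~\ref{sec:facts} collects the facts that we need about $f$. The divergent example is in section~\ref{sec:div} and the safeguarded method in section~\ref{sec:safe}. Section~\ref{sec:lim} studies the limit points of MASVD, and section~\ref{sec:conc} concludes. An Appendix constructs a saddle point that attracts an open set of MASVD runs.

\section{Basic facts on semi-maximal points}\label{sec:facts}

The material of this section is essentially known, and we include the short proofs.

Put $g(X):=\max_{i<j}\sigma_1(A_{ij}(X))$. This function is continuous, $g\ge f$, and $X$ is $2$-semi-maximal exactly when $g(X)=f(X)$. Along an infinite run of MASVD we have $g(X_k)-f(X_k)=f(X_{k+1})-f(X_k)\to0$. So the accumulation points are $2$-semi-maximal for every $d$, by the argument of \cite{FMPS}.

Let $F_i(X):=\cT\times(\otimes_{j\ne i}\x_j)$. The gradient $\nabla f$ on $\rS$ has the components $F_i(X)-f(X)\x_i$, and we set
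\[
\rho(X):=\max_i\|F_i(X)-f(X)\x_i\|.
\]

\begin{lemma}\label{als}
Let $f(X)>0$ and let $Y$ be the result of a best ALS step from $X$. Then $f(Y)\le g(X)$,
\[
f(Y)-f(X)\ge\frac{\rho(X)^2}{2\|\cT\|},\qquad f(Y)-f(X)\ge\frac{\rho(X)}2\dist(X,Y).
\]
\end{lemma}

\begin{proof}
The inequality $f(Y)\le g(X)$ is clear. Since $\|F_i\|^2=f^2+\|F_i-f\x_i\|^2$, a best step uses an index $i$ at which $\rho$ is attained. Its gain is $\|F_i\|-f=\rho^2/(\|F_i\|+f)\ge\rho^2/(2\|\cT\|)$. If $\theta$ is the angle between $\x_i$ and $F_i$, the gain also equals $2\|F_i\|\sin^2(\theta/2)$. Now use $\dist(X,Y)=2\sin(\theta/2)$ and $\rho=\|F_i\|\sin\theta\le2\|F_i\|\sin(\theta/2)$.
\end{proof}

In particular, semi-maximal points with $f>0$ are critical. Given $X$, put $V_i:=\x_i^\perp$ and $V:=V_1\oplus\ldots\oplus V_d$. For $v\in V$ let $X(v)$ be the point with the factors $(\x_i+v_i)/\|\x_i+v_i\|$. In these local coordinates
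\begin{equation}\label{taylor}
f(X(v))=f(X)+\an{\nabla f(X),v}-\tfrac12Q(v)+O(\|v\|^3),\qquad Q(v)=v\trans Hv.
\end{equation}
The blocks of the symmetric matrix $H=H(X)$ are given by $H_{ii}=f(X)I$ and, for $i<j$, by $v_i\trans H_{ij}v_j=-v_i\trans A_{ij}(X)v_j$. Thus $-H$ is the Hessian of $f$ on $\rS$. The \emph{index} of a critical point is the number of negative eigenvalues of $H$. We call a critical point \emph{regular} if $Q$ is nondegenerate on $V$ and on each $V_i\oplus V_j$.

\begin{lemma}\label{local}
Let $X$ be a critical point with $\lambda=f(X)>0$. It is $2$-semi-maximal if and only if $Q$ is positive semidefinite on each $V_i\oplus V_j$.

If $Q$ is positive definite on $V_i\oplus V_j$, then the SVD step in the factors $i,j$ is single valued and analytic near $(\cT,X)$, as a function of the tensor and the point. It fixes $X$, and its derivative at $X$ is the projection along $V_i\oplus V_j$ onto the $Q$-orthogonal complement of this space.
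\end{lemma}

\begin{proof}
At a critical point $A_{ij}(X)$ is the orthogonal direct sum of $\lambda\x_i\x_j\trans$ and $-H_{ij}$. The form $Q$ is positive semidefinite on $V_i\oplus V_j$ exactly when $\sigma_1(H_{ij})\le\lambda$, which gives the first claim. It is positive definite there exactly when $\sigma_1(H_{ij})<\lambda$. In that case $\lambda$ is a simple leading singular value, so the singular vectors vary analytically. The step changes only $v_i,v_j$, and it makes the corresponding partial derivatives of $f(X(v))$ vanish. Linearizing these conditions gives the derivative.
\end{proof}

Let $\cH$ be the affine space of symmetric block matrices whose diagonal blocks are identity matrices of orders $m_1-1,\ldots,m_d-1$. The next lemma is a variant of the generic nondegeneracy used in \cite{WC,HL}.

\begin{lemma}\label{generic}
Let $N\subset\cH$ be a null set which is invariant under orthogonal changes of basis in the blocks. For almost every $\cT$, no critical point $X$ with $f(X)>0$ has $H(X)/f(X)\in N$. In particular, for almost every $\cT$ all critical points with $f>0$ are regular.
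\end{lemma}

\begin{proof}
Let $L$ be the linear space of tensors for which $E=(\e_1,\ldots,\e_1)$ is critical. Its codimension is $\sum_i(m_i-1)=\dim\rS$. The number $f(E)$ and the entries of the matrices $-H_{ij}(E)$, $i<j$, are distinct coordinates on $L$. Hence the tensors with $f(E)>0$ and $H(E)/f(E)\in N$ form a null subset $L_N$ of $L$.

Cover $\rS$ by finitely many open sets $\Omega$ on which there are orthogonal matrices $U_i(X)$, smooth in $X$, with first column $\x_i$. The smooth map $(X,\mathcal S)\mapsto(U_1(X)\otimes\ldots\otimes U_d(X))\mathcal S$ sends $\Omega\times L$ to the space of all tensors, which has the same dimension. So the image of $\Omega\times L_N$ is null. These images contain all the exceptional tensors.
\end{proof}

Generic convergence, in the spirit of \cite{GCC}, follows at once.

\begin{prop}\label{genconv}
If all critical points with $f>0$ are regular, then every infinite run of MASVD converges. At the limit, $Q$ is positive definite on each $V_i\oplus V_j$.
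\end{prop}

\begin{proof}
The accumulation points are regular and $2$-semi-maximal. So there are finitely many of them, and at each of them $Q$ is positive definite on each $V_i\oplus V_j$. By Lemma~\ref{local}, all SVD steps are continuous at these points and fix them. Hence $\dist(X_k,X_{k+1})\to0$. The set of accumulation points is therefore connected, and it is a single point.
\end{proof}

For $d=3$ we write \emph{step $i$} for the SVD step that retains $\x_i$ and replaces the other two factors. To $H\in\cH$ we associate the tensor $\cT_H$ with the trilinear form
\begin{equation}\label{model}
a_1a_2a_3-a_3v_1\trans H_{12}v_2-a_2v_1\trans H_{13}v_3-a_1v_2\trans H_{23}v_3,\qquad \x_i=(a_i,v_i)\in\R\times\R^{m_i-1}.
\end{equation}
It has the critical point $E=(\e_1,\e_1,\e_1)$, with $f(E)=1$ and $H(E)=H$.

\section{Divergence of the ASVD and the MASVD method}\label{sec:div}

Identify $\R^4$ with $\C^2$ and write $\x_1=(a,\alpha)$, $\x_2=(b,\beta)$, $\x_3=(c,\gamma)$. Let $\cT\in\R^{4\times4\times4}$ be the integer tensor with the real trilinear form
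\begin{equation}\label{example}
f=\operatorname{Re}\bigl(3abc+\alpha\beta\gamma-a\bar\beta\gamma-b\bar\gamma\alpha-c\bar\alpha\beta\bigr).
\end{equation}

\begin{theo}\label{diverge}
Assume that the six complex coordinates of $X_0$ are nonzero. Let $X_1,X_2,\ldots$ be obtained by any sequence of SVD steps in which no step is taken twice in a row. Then the leading singular value is simple in every step, $f(X_k)$ converges geometrically to $\sigma_1(\cT)=3$, and
\[
\an{\otimes X_k,\otimes X_{k+1}}=0\qquad\text{for all }k\ge1.
\]
In particular, ASVD and MASVD diverge for almost every starting point.
\end{theo}

\begin{proof}
The form \eqref{example} is invariant under cyclic permutations of the three factors. It is also invariant under the orthogonal substitutions
\[
(a,\alpha)\mapsto(u_2\bar u_3a,u_1\alpha),\quad (b,\beta)\mapsto(u_3\bar u_1b,u_2\beta),\quad (c,\gamma)\mapsto(u_1\bar u_2c,u_3\gamma),
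\]
where $|u_1|=|u_2|=|u_3|=1$ and $u_1u_2u_3=1$. Since $u_2\bar u_3=u_1u_2^2$, these substitutions rotate $a$ and $\alpha$ by arbitrary independent angles.

Take $\x_1=(1,t)$ with $t$ real; its normalization does not affect the singular vectors. Indicate real and imaginary parts by the subscripts $1$ and $2$. Expanding \eqref{example} gives
\begin{equation}\label{split}
f=(b_1,-\beta_1)\,M(t)\begin{pmatrix}c_1\\-\gamma_1\end{pmatrix}
+(b_2,\beta_2)\,M(-t)\begin{pmatrix}-c_2\\ \gamma_2\end{pmatrix},\qquad
M(t)=\begin{pmatrix}3&t\\t&t-1\end{pmatrix}.
\end{equation}
The eigenvalues of $M(t)$ are $\frac12(2+t\pm R(t))$, where $R(t)=\sqrt{(4-t)^2+4t^2}$.

Let $t>0$. Then $R(t)+R(-t)>\max(8,4t)$, and so
\[
R(-t)-R(t)=\frac{16t}{R(t)+R(-t)}<\min(2t,4)=2+t-|2-t|.
\]
Therefore $\Lambda=\frac12(2+t+R(t))$ strictly exceeds the modulus of both eigenvalues of $M(-t)$. It also exceeds the modulus of the other eigenvalue of $M(t)$. Thus $\Lambda$ is the simple leading singular value of \eqref{split}. As $\Lambda>3$, its eigenvector has the form $(1,t')$ with $t'>0$. The eigenvalue equations $\Lambda=3+tt'$ and $t+(t-1)t'=\Lambda t'$ give
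\begin{equation}\label{contract}
0<4t'=t(1+t'-t'^2)\le\tfrac54t.
\end{equation}
We draw two conclusions from \eqref{split}, both for $t>0$.
\begin{enumerate}
\item[(i)] If the retained factor is proportional to $(1,t)$, both new factors are real multiples of $(1,-t')$.
\item[(ii)] If the retained factor is proportional to $(1,-t)$, the two blocks in \eqref{split} change roles, and both new factors are purely imaginary.
\end{enumerate}
Here proportional means over $\R$. By cyclic symmetry, (i) and (ii) hold for each of the three steps.

Suppose that the factor retained in the step $X_k\to X_{k+1}$ has two nonzero coordinates, and let $t_k$ be the modulus of the second divided by that of the first. Applying a symmetry to the whole sequence, we may assume that this factor is proportional to $(1,t_k)$. By (i) the point $X_{k+1}$ is real, and the next step retains a real multiple of $(1,-t_k')$. So the hypothesis persists, with $t_{k+1}=t_k'$. By (ii) the next step replaces two real factors by purely imaginary ones. Hence $\otimes X_{k+2}$ is orthogonal to $\otimes X_{k+1}$.

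By \eqref{contract} we have $t_k\le(5/16)^kt_0$, so $f(X_{k+1})=(3+t_kt_{k+1})/\sqrt{1+t_k^2}$ tends to $3$ geometrically. Monotonicity gives $f(X_0)\le3$ for a dense set of starting points, and therefore $\sigma_1(\cT)=3$.

Finally, repeating a step gains nothing. Each of the other two steps has a unique maximizer, which differs from the current point, and so it strictly increases $f$. Thus MASVD never stops and never repeats a step.
\end{proof}

Padding $\cT$ with zeros gives an example in every format with $m_1\ge4$. Indeed, the additional coordinates of $X_0$ only rescale the matrix of the first step. Since no ties between singular vectors occur, no rule for breaking them can restore convergence.

\section{Safeguarded ASVD}\label{sec:safe}

In Theorem~\ref{diverge} the steps are long while their gains tend to zero. We now describe a method that rejects such steps. Normalize $\|\cT\|=1$, so that $\rho\le1$, and put
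\[
\psi(r):=\frac{r}{2-\log r}\quad(0<r\le1),\qquad\psi(0):=0.
\]
At a point $X$ consider the following candidates.
\begin{itemize}
\item $Y_1$ is the result of a best ALS step.
\item $Y_2$ is the result of an MASVD step.
\item $Y_3$ is present only if $\mu(X):=\max\{0,-\lambda_{\min}(H(X))\}$ is positive. Choose a unit vector $v\in V$ with $Q(v)=-\mu(X)$ and $\an{\nabla f(X),v}\ge0$. Then $Y_3$ is the value at $t=\mu(X)d^{-3/2}$ of the curve with the factors
\begin{equation}\label{curve}
\cos(t\|v_i\|)\,\x_i+\sin(t\|v_i\|)\,v_i/\|v_i\|,
\end{equation}
where a factor with $v_i=0$ is left unchanged.
\end{itemize}
A candidate $Y$ is \emph{admissible} if
\begin{equation}\label{test}
f(Y)-f(X)\ge\psi(\rho(X))\dist(X,Y).
\end{equation}
By Lemma~\ref{als}, $Y_1$ is always admissible. The \emph{safeguarded ASVD} moves to an admissible candidate with the largest value of $f$, preferring $Y_2$ in case of a tie. It stops if no admissible candidate increases $f$, and the sequence is then regarded as constant. Beyond the work of MASVD, a step needs one extreme eigenpair of $H(X)$, which is assembled from the matrices $A_{ij}(X)$ already at hand.

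The test \eqref{test} is the descent condition of Absil, Mahony and Andrews \cite{AMA}, with their constant replaced by a slowly vanishing factor. This factor makes the test inactive near a nondegenerate maximum, however small the singular value gaps are. The candidate $Y_3$ is a classical curvature step \cite{MS}. For Newton's method with cubic regularization, convergence to a single second order point was proved in \cite{ZWL}.

We use the {\L}ojasiewicz inequality \cite{L} in the following form, which follows from the local one by compactness. For each $\lambda\in\R$ there are $c>0$ and $\theta\in(0,1)$ such that
\begin{equation}\label{loj}
\rho(X)\ge c\,|f(X)-\lambda|^\theta
\end{equation}
for all $X\in\rS$ with $|f(X)-\lambda|$ sufficiently small.

\begin{theo}\label{main}
Let $\cT$ be any nonzero tensor of order $d\ge3$, and let $X_0,X_1,\ldots$ be generated by the safeguarded ASVD from any $X_0$ with $f(X_0)>0$.
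\begin{enumerate}
\item[(a)] The sum $\sum_k\dist(X_k,X_{k+1})$ is finite. The sequence converges to a point $X_*$, and $\dist(X_k,X_*)=O(k^{-\nu})$ for some $\nu>0$.
\item[(b)] The limit is $2$-semi-maximal, and $H(X_*)$ is positive semidefinite.
\item[(c)] For almost every $\cT$ and every $X_0$, the limit is a strict local maximum, the convergence is R-linear, and all but finitely many steps are MASVD steps.
\end{enumerate}
\end{theo}

\begin{proof}
Let $\lambda=\lim f(X_k)$, $\varepsilon_k=\lambda-f(X_k)$ and $\rho_k=\rho(X_k)$. Since $Y_1$ is admissible,
\begin{equation}\label{gain}
\varepsilon_k-\varepsilon_{k+1}\ge\rho_k^2/2.
\end{equation}

(a) We may assume that the method does not stop, so that all $\varepsilon_k$ are positive. Fix $\vartheta\in(\theta,1)$. On $[0,1]$ the function $\psi(r)$ is bounded below by a positive multiple of $r^{\vartheta/\theta}$. So \eqref{loj} gives $\psi(\rho_k)\ge c_1\varepsilon_k^\vartheta$ for large $k$. By \eqref{test} and concavity,
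\[
\dist(X_k,X_{k+1})\le\frac{\varepsilon_k-\varepsilon_{k+1}}{c_1\varepsilon_k^\vartheta}
\le\frac{\varepsilon_k^{1-\vartheta}-\varepsilon_{k+1}^{1-\vartheta}}{c_1(1-\vartheta)}.
\]
Summation gives finite length, convergence, and $\dist(X_k,X_*)=O(\varepsilon_k^{1-\vartheta})$. By \eqref{loj} and \eqref{gain} we have $\varepsilon_k-\varepsilon_{k+1}\ge c_2\varepsilon_k^2$ for large $k$, whence $\varepsilon_k=O(1/k)$.

(b) Let $h(t)$ be the value of $f$ along \eqref{curve}. Then $h'(0)\ge0$ and $h''(0)=-Q(v)=\mu(X)$. By multilinearity, $|h'''|\le(\sum_i\|v_i\|)^3\le d^{3/2}$. Taylor's formula at $t=\mu(X)d^{-3/2}$ yields
\[
f(Y_3)-f(X)\ge\frac{\mu(X)^3}{3d^3}.
\]
An admissible candidate at $X_k$ gains at most $\varepsilon_k-\varepsilon_{k+1}$. Any other candidate gains at most $2\psi(\rho_k)$, because $\dist\le2$. Hence
\[
\max\Bigl\{g(X_k)-f(X_k),\ \frac{\mu(X_k)^3}{3d^3}\Bigr\}\le\max\{\varepsilon_k-\varepsilon_{k+1},\ 2\psi(\rho_k)\}.
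\]
The right side tends to zero by \eqref{gain}. Since $g$ and $\mu$ are continuous, $g(X_*)=f(X_*)$ and $\mu(X_*)=0$.

(c) By Lemma~\ref{generic} we may assume that all critical points with $f>0$ are regular. Then (b) shows that $H(X_*)$ is positive definite, so $X_*$ is a strict local maximum. Near $X_*$ the candidate $Y_3$ is absent, and $\rho(X)$ is comparable to $\dist(X,X_*)$. By Lemma~\ref{local} we have $\dist(X,Y_2)\le C\rho(X)$ there, while $f(Y_2)-f(X)\ge\rho(X)^2/2$. Since $\psi(r)=o(r)$, the candidate $Y_2$ is admissible close to $X_*$. It is chosen because $f(Y_2)\ge f(Y_1)$. Finally, $\varepsilon_k$ is comparable to $\rho_k^2$, so \eqref{gain} gives geometric decay of $\varepsilon_k$ and of $\dist(X_k,X_*)$.
\end{proof}

The proof covers two cheaper variants. If $Y_3$ is omitted, the method uses only ALS and SVD steps, and it still converges to a $2$-semi-maximal point for every tensor. If $Y_3$ is kept, then $Y_2$ may be replaced by an arbitrary point, for instance the output of a few Lanczos iterations as proposed in \cite[Section 3]{FMPS}. Statements (a) and (b) remain true, the $2$-semi-maximality now being a consequence of Lemma~\ref{local}.

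\section{Limit points of MASVD}\label{sec:lim}

We return to MASVD without safeguards. A run can stop at any $2$-semi-maximal point, for example by starting there. Infinite runs are more restricted, whether they converge or not.

\begin{theo}\label{index}
For every tensor, each accumulation point of an infinite run of MASVD is $2$-semi-maximal and has index at most $\sum_{i=1}^{d-2}(m_i-1)-1$. For $d=3$ this bound is $m_1-2$, and it is attained in every format.
\end{theo}

\begin{proof}
Let $X_*$ be an accumulation point. It is $2$-semi-maximal by section~\ref{sec:facts}. As the run is infinite, $f(X_k)<f(X_*)$ for all $k$. Along a subsequence write $X_k=X_*(v^k)$ with $v^k\to0$, and let $u^k$ be the component of $v^k$ in $V_1\oplus\ldots\oplus V_{d-2}$. For every $w\in V_{d-1}\oplus V_d$ the greedy choice gives
\[
f(X_*(u^k+w))\le g(X_k)=f(X_{k+1})<f(X_*).
\]
Taking $w=0$ shows that $u^k\ne0$, and we may assume that $u^k/\|u^k\|\to u$. Replace $w$ by $\|u^k\|w$, use \eqref{taylor} and divide by $\|u^k\|^2$. In the limit $Q(u+w)\ge0$ for all $w$. By homogeneity and continuity, $Q$ is positive semidefinite on $\R u\oplus V_{d-1}\oplus V_d$. The codimension of this space is the stated bound.

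Now let $d=3$. Let each $H_{ij}$, $i<j$, be the rectangular diagonal matrix whose diagonal consists of $-\frac13$, then $m_1-2$ entries $-\frac23$, and then zeros. The matrix $H$ is a direct sum of a positive definite matrix and $m_1-2$ blocks with the eigenvalues $-\frac13,\frac53,\frac53$. So the critical point $E$ of the tensor \eqref{model} has index $m_1-2$.

Contracting this tensor with $(1,t,0,\ldots,0)$, $t>0$, in any mode gives the direct sum of
\[
\begin{pmatrix}1&t/3\\t/3&1/3\end{pmatrix}
\]
and a matrix of spectral norm at most $\frac23$. Both leading singular vectors are proportional to $(1,t',0,\ldots,0)$, where $t'>0$ and $2t'=t(1-t'^2)<t$. No point with three factors of this form is fixed by two different steps. Hence a run that starts at such a point is infinite and converges to $E$.
\end{proof}

Thus for every $2\times n\times l$ tensor, all accumulation points of infinite runs satisfy the second order condition for a local maximum. For generic data there is exactly one further format with this property.

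\begin{theo}\label{formats}
Consider MASVD for $d=3$.
\begin{enumerate}
\item[(a)] Let $m_1=2$. For almost every $\cT$, every infinite run converges to a strict local maximum.
\item[(b)] Let $m_1=m_2=m_3=3$. For almost every $\cT$ and almost every $X_0$, every run from $X_0$ is infinite and converges to a strict local maximum.
\item[(c)] In every other format there is a nonempty open set of pairs $(\cT,X_0)$ for which every run is infinite and converges to a regular critical point of index one.
\end{enumerate}
\end{theo}

The proof uses the following description of the linearized steps. Suppose that $H$ is nonsingular and that $Q$ is positive definite on each $V_i\oplus V_j$. Put $G:=H^{-1}$ and $W_i:=GV_i$. Then $W_i$ is the $Q$-orthogonal complement of the sum of the other two blocks. Consequently $Q$ is nondegenerate on $W_i$ and has the same number of negative eigenvalues there as on $V$. By Lemma~\ref{local} the derivative of step $i$ is the $Q$-orthogonal projection $\Pi_i$ onto $W_i$. We have
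\begin{equation}\label{proj}
\Pi_jGp=G\,(G_{jj}^{-1}G_{ji}p)\quad(p\in V_i),\qquad Q(v)-Q(\Pi_jv)=Q(v-\Pi_jv)\ge0,
\end{equation}
and equality holds in the last inequality only for $v\in W_j$. The restriction of $\Pi_i\Pi_j$ to $W_i$ is represented by the matrix $K_{ij}:=G_{ii}^{-1}G_{ij}G_{jj}^{-1}G_{ji}$.

\begin{proof}[Proof of Theorem~\ref{formats}]
Part (a) follows from Lemma~\ref{generic}, Proposition~\ref{genconv} and Theorem~\ref{index}. Part (c) is proved in the Appendix. For (b) we show that a run which converges to a saddle point eventually alternates between two steps. The stable manifold argument of \cite{Lee} then applies.

\emph{Choice of the tensor.} We require that each critical point with $f>0$ is regular, that all its blocks $G_{ij}$ are invertible, and that $K_{12},K_{13},K_{23}$ have pairwise disjoint spectra. Note that $K_{ij}$ and $K_{ji}$ have the same spectrum. These conditions say that certain rational functions on $\cH$ do not vanish, and they are invariant under changes of basis in the blocks. They hold for $G=G_0\otimes I_2$, where $G_0$ is symmetric with unit diagonal and three distinct small positive entries above it. A rescaling of the blocks puts $G^{-1}$ in $\cH$. So by Lemma~\ref{generic} the conditions hold for almost every $\cT$.

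For $i\ne j$ let $\varphi_{ij}$ be the map of the projective plane that sends $\x_i$ to the factor $\x_j$ produced by step $i$. It is defined where the leading singular value is simple. We also require that each $\varphi_{ij}$ is defined and is a local diffeomorphism at almost every point. To see that this holds for almost every $\cT$, fix $\x_i$. By orthogonal invariance we may take $\x_i=\e_1$. Let $B_1,B_2,B_3$ be the slices of $\cT$ in mode $i$, with rows indexed by mode $j$. The leading left singular vector $\mathbf u(B)$ is smooth near almost every $B_1$. It is a submersion there, because $\mathbf u(UB)=U\mathbf u(B)$ for all rotations $U$. The derivative of $\varphi_{ij}$ has the columns $D\mathbf u(B_1)B_2$ and $D\mathbf u(B_1)B_3$, which are independent for almost every $(B_2,B_3)$. Now apply Fubini's theorem.

\emph{Eventual alternation.} Let an infinite run converge to a point $X_*$ that is not a strict local maximum. By Theorem~\ref{index} the index is one, so $Q$ has signature $(1,1)$ on each plane $W_i$. For large $k$ write $X_k=X_*(v^k)$ and $\varepsilon_k=f(X_*)-f(X_k)>0$. Lemma~\ref{als} and the nonsingularity of $H$ give
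\[
c\|v^k\|^2\le\varepsilon_k-\varepsilon_{k+1}\le\varepsilon_k=\tfrac12Q(v^k)+O(\|v^k\|^3).
\]
Thus $\varepsilon_k$, $Q(v^k)$ and $\|v^k\|^2$ are comparable, and they decay geometrically.

Let $X_k$ be produced by step $i$ and $X_{k+1}$ by step $j\ne i$. Since $X_k$ is fixed by step $i$,
\[
v^k=\Pi_iv^k+O(\|v^k\|^2),\qquad v^{k+1}=\Pi_j\Pi_iv^k+O(\|v^k\|^2).
\]
As $\Pi_j$ is injective on $W_i$, the ratios $r_k:=\varepsilon_{k+1}/\varepsilon_k<1$ are bounded away from zero. The vectors $w^k:=\Pi_iv^k/Q(\Pi_iv^k)^{1/2}$ are bounded, and $q_k:=Q(\Pi_jw^k)=r_k+O(\|v^k\|)$. The projections are self-adjoint with respect to $Q$, so
\[
\Pi_i\Pi_jw^k=q_kw^k+n^k,
\]
where $n^k\in W_i$ is $Q$-orthogonal to $w^k$. The signature of $W_i$ forces $Q(n^k)\le0$.

The step taken at $X_{k+1}$ is at least as good as step $i$. Therefore
\[
r_kr_{k+1}=\frac{\varepsilon_{k+2}}{\varepsilon_k}\le Q(\Pi_i\Pi_jw^k)+O(\|v^k\|)=r_k^2+Q(n^k)+O(\|v^k\|),
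\]
and hence
\[
r_{k+1}\le r_k-|Q(n^k)|+O(\|v^k\|).
\]
The error terms are summable. So $r_k$ has a limit $r$, and $Q(n^k)\to0$.

Suppose that the pair $(i,j)$ occurs infinitely often. Passing to a limit, we find $Q$-orthogonal vectors $w,n\in W_i$ with $Q(w)=1$, $Q(n)=0$ and $\Pi_i\Pi_jw=rw+n$. The form $Q$ is negative definite on the $Q$-orthogonal complement of $w$ in $W_i$. Hence $n=0$, and $r$ is an eigenvalue of $K_{ij}$. Since the three spectra are disjoint, only one set $\{i,j\}$ occurs infinitely often. The run eventually alternates between the steps $i$ and $j$.

Let $w'$ span the $Q$-orthogonal complement of $w$ in $W_i$. By self-adjointness $w'$ is an eigenvector of $\Pi_i\Pi_j$, with the eigenvalue $Q(\Pi_jw')/Q(w')$. We have $Q(w')<0$ and $W_i\cap W_j=\{0\}$, so by \eqref{proj} this eigenvalue exceeds $1$.

\emph{The exceptional starting points.} The map $\varphi_{ji}\circ\varphi_{ij}$ fixes the $i$th factor of $X_*$. Its derivative there is conjugate, by $\Pi_i:V_i\to W_i$, to the restriction of $\Pi_i\Pi_j$ to $W_i$. So the derivative is invertible and has an eigenvalue larger than $1$. For such a fixed point, the center-stable manifold theorem \cite[Theorem III.7]{S} says that the points whose forward orbits stay in a small neighborhood lie in a submanifold of positive codimension.

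Let $Z$ be the union of these countably many submanifolds, together with the factors of all critical points with $f>0$. This is a null set in the projective plane. By Proposition~\ref{genconv} and the above, a run that stops or fails to converge to a strict local maximum either starts at a critical point or retains, in some step, a factor in $Z$. Preimages of null sets under the $\varphi_{ij}$ are null, and there are only countably many compositions of these maps. Hence, for almost every $X_0$, all compositions are defined at the factors of $X_0$ and take values outside $Z$. The retained factors of any run from $X_0$ are among these values, which proves (b).
\end{proof}

\section{Conclusions}\label{sec:conc}

Exact SVD steps, in any order, cannot guarantee convergence for every tensor. An acceptance test with an ALS step in reserve gives convergence to a $2$-semi-maximal point for every tensor, and a curvature step makes the limit a second order point. For MASVD itself we have obtained a sharp index bound and the list of formats in which infinite runs generically reach local maxima.

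Two questions are left open. We do not know the smallest format in which MASVD can diverge. In the formats $2\times n\times l$ we have not shown that stopping after finitely many steps has probability zero.

\section*{Appendix: An attracting saddle point}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We prove Theorem~\ref{formats}(c), so let $m_1\ge3$ and $m_3\ge4$. As in the Appendix of \cite{FMPS}, we first study the iteration for a quadratic form. For a word $\omega=(i_1,\ldots,i_q)$ put $\Pi_\omega:=\Pi_{i_q}\cdots\Pi_{i_1}$. The word is \emph{greedy for $v$} if, starting from $v$, each of its projections decreases $Q$ at least as much as the other two would.

\begin{lemma}\label{cone}
There is a nonsingular $H\in\cH$ with exactly one negative eigenvalue, positive definite on each $V_i\oplus V_j$, and there are a plane $W\subset V$ and a closed cone $C\subsetneq W$ with nonempty relative interior $C^\circ$, such that the following holds.
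\begin{enumerate}
\item[(i)] $\Pi_\omega V\subset W$ for $\omega=(3,1)$ and $\omega=(3,2,1)$.
\item[(ii)] If $v\in C\setminus\{0\}$, then every greedy word of length three for $v$ begins with one of these two words $\omega$, and for this $\omega$ we have $\Pi_\omega v\in C^\circ$ and $0<Q(\Pi_\omega v)<Q(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider first the format $3\times3\times4$, where the blocks have the orders $2,2,3$. Put $D=\operatorname{diag}(1,-1)$ and
\[
J_1=0,\qquad J_2=\begin{pmatrix}1&0\\-1&0\\2&-2\end{pmatrix},\qquad J_3=\begin{pmatrix}3&1\\0&6\\0&0\end{pmatrix}.
\]
Write $p=(\ell_1,\ell_2,(\ell_3,\tau))$ with $\ell_i\in\R^2$ and $\tau\in\R$, and let $\bar\ell=\ell_1+\ell_2+\ell_3$. For small $\delta>0$ define the symmetric matrix $G$ by
\[
p\trans Gp=\bar\ell\trans D\bar\ell+\delta\|J_2\ell_2+J_3\ell_3+\tau\e_3\|^2+\delta^2\|p\|^2.
\]
This form is positive definite on the hyperplane where the second coordinate of $\bar\ell$ vanishes, and it takes a negative value on each block. So $G$ and all $G_{ii}$ are nonsingular, each with exactly one negative eigenvalue. Let $H=G^{-1}$. The restriction of $Q$ to $W_i=GV_i$ is represented by $G_{ii}$. Hence $Q$ is positive definite on the $Q$-orthogonal complement of $W_i$, which is the sum of the other two blocks.

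Let $p$ lie in block $i$, with $\ell_i=\ell=(1,s)\trans$, $|s|\le1$, and $\tau=0$. For $j\ne i$, formula \eqref{proj} and $J_3\trans\e_3=0$ show that $\Pi_jGp=Gp'$, where the components of $p'\in V_j$ satisfy
\[
(D+\delta J_j\trans J_j+\delta^2I)\ell'=(D+\delta J_j\trans J_i)\ell,\qquad (1+\delta)\tau'=\e_3\trans J_i\ell\quad\text{if }j=3.
\]
In particular $\tau'=0$ when $i=1$, and
\begin{equation}\label{drift}
\ell'=\ell+\delta DJ_j\trans(J_i-J_j)\ell+O(\delta^2).
\end{equation}
The decrease of $Q$ is $(p-p')\trans G(p-p')=\delta c_{ij}(s)+O(\delta^2)$. Here $c_{ij}(s)=\|(J_i-J_j)\ell\|^2$, except that the third coordinate is omitted when $j=3$. Explicitly,
\begin{align*}
c_{13}=c_{31}&=9+6s+37s^2,& c_{12}=c_{21}&=6-8s+4s^2,\\
c_{32}&=9+8s+41s^2,& c_{23}&=5+16s+37s^2.
\end{align*}
By \eqref{drift} the slope $s$ changes by $\delta b_{ij}(s)+O(\delta^2)$, where the $b_{ij}$ are polynomials with
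\[
b_{13}(0)=3,\qquad b_{32}(0)=-4,\qquad b_{21}=b_{31}=0.
\]
All error terms are uniform in $s$. Fix $s_0\in(0,\frac14)$ so small that on $[-2s_0,2s_0]$
\[
c_{13}>c_{12},\qquad c_{21}>c_{23}>0,\qquad b_{13}>0>b_{13}+b_{32}.
\]
On this interval $c_{32}-c_{31}=2s+4s^2$ has the sign of $s$.

Let $W=W_1$, and let $C$ consist of the nonnegative multiples of the vectors $Gp$ with $p=(1,s)\trans\in V_1$ and $|s|\le s_0$. On these vectors $Q=1-s^2+\delta^2(1+s^2)>0$. Take $\delta$ small enough. Then a greedy word for $Gp$ begins with $3$ and continues with $1$ or with $2,1$. Along either word $Q$ strictly decreases and $\ell$ changes by $O(\delta)$. If $s\ge s_0/2$, the word is $(3,2,1)$ and the slope decreases. If $s\le-s_0/2$, the word is $(3,1)$ and the slope increases. Thus in all cases the new slope lies in $(-s_0,s_0)$. This proves (ii), and (i) is clear. A change of basis in each block now makes the diagonal blocks of $H$ identity matrices.

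For a larger format, take the direct sum of $H$ with an identity matrix on the additional coordinates. Then $\Pi_j$ acts as before on the old coordinates and annihilates the additional coordinates outside block $j$. Both words contain two different letters, so (i) and (ii) persist.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{formats}(c)]
Take $H$, $W$ and $C$ from Lemma~\ref{cone}, and let $Q$ and $\Pi_i$ refer to this $H$. For $\eta>0$ the closed cone
\[
C_\eta:=\{w+n:\ w\in C,\ n\perp W,\ \|n\|\le\eta\|w\|\}
\]
contains $C^\circ$ in its interior. For small $\eta$, statement (ii) of the lemma holds for all $v\in C_\eta\setminus\{0\}$. Otherwise there are unit vectors $v^q\to v\in C$ that violate (ii) with one and the same greedy word. By continuity this word is greedy for $v$, so it begins with a word $\omega$ as in (ii). Since $\Pi_\omega v^q\in W$, the conclusions of (ii) then hold for $v^q$ when $q$ is large, a contradiction. Fix such an $\eta$.

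A tensor $\cT$ near $\cT_H$ has a regular critical point $X_\cT$ of index one near $E$, which depends smoothly on $\cT$. Use the local coordinates \eqref{taylor} at $X_\cT$, with smoothly varying orthonormal bases of the $V_i$. By Lemma~\ref{local}, as $(\cT,v)\to(\cT_H,0)$,
\begin{equation}\label{approx}
\text{step $i$ maps $v$ to }\Pi_iv+o(\|v\|),\qquad f(X_\cT(v))=f(X_\cT)-\tfrac12Q(v)+o(\|v\|^2).
\end{equation}

We claim that there is $\kappa>0$ with the following property. If $\|\cT-\cT_H\|<\kappa$, $v\in C_\eta$ and $0<Q(v)<\kappa$, then every sequence of greedy SVD steps from $X_\cT(v)$ reaches, after two or three steps, a point $X_\cT(\tilde v)$ with
\[
\tilde v\in C_\eta,\qquad 0<Q(\tilde v)\le(1-\kappa)Q(v).
\]
If not, take counterexamples $(\cT_q,v^q)$ for $\kappa=1/q$. We may assume that $v^q/\|v^q\|\to v\in C_\eta$ and that the first three steps form the same word for all $q$. By \eqref{approx} this word is greedy for $v$, so it begins with a word $\omega$ as in (ii). Let $\tilde v^q$ be the point reached after the steps of $\omega$. Then $\tilde v^q/\|v^q\|$ tends to $\Pi_\omega v$, which is interior to $C_\eta$. Moreover $Q(\tilde v^q)/Q(v^q)$ tends to a number in $(0,1)$. This is a contradiction for large $q$.

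The claim can be applied repeatedly, and by \eqref{approx} the intermediate points are $O(\|v\|)$. So the iterates converge to $X_\cT$ without reaching it. Since $X_\cT$ is the only critical point nearby, the run never stops. The pairs $(\cT,X_\cT(v))$ with $\|\cT-\cT_H\|<\kappa$, $v$ interior to $C_\eta$ and $0<Q(v)<\kappa$ form the required open set.
\end{proof}

\end{document}
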